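\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\q}{\mathbf{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Pois}{\mathrm{Poi}}
\newcommand{\Multi}{\mathrm{Mult}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Price of Not Knowing the Number of Categories in Multinomial Uniformity Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax risk of testing uniformity over $N$ known categories from $n$ observations is asymptotically $2\Phi(-u_n/2)$, where $u_n$ is an explicit signal-to-noise ratio. Conditioning on the total count does not change this constant. We ask how much it depends on the other total in the problem, the number of categories. When the null is uniformity on an unknown subset, we prove that for $\ell_p$ separation with $1\le p<2$ and $N=o(n^{3/2})$, the ratio $u_n^2$ is multiplied by exactly $\Pr[X\ge3\mid X\ge2]$, where $X\sim\Pois(n/N)$. The minimax test compares the number of distinct observations with the number of collisions. This gives the sharp constant in generalized uniformity testing, for which only the rate was known. We also determine the transition from a known to an unknown support: for $n\asymp N$, an uncertainty of order $\sqrt N$ categories already incurs the whole loss. At $p=2$ the constant drops discontinuously and the symmetric two-point prior ceases to be least favorable, neither of which happens when the support is known.
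\end{abstract}

\section{Problem setup}

We observe counts $(O_1,\ldots,O_N)\sim\Multi(n,\q)$, where $\q$ is a probability vector on $[N]=\{1,\ldots,N\}$. For nonempty $S\subseteq[N]$, let $\q_S$ be the uniform distribution on $S$. We call such vectors \emph{flat}. The usual null hypothesis is $\q=\q_{[N]}$. We allow up to $K$ of the categories to be absent:
\[
H_0:\ \q\in\Ucal_K:=\{\q_S:\ |S|\ge N-K\}.
\]
For $1\le p\le2$ and $\epsilon>0$, put
\[
d_p(\q,S):=|S|^{1-1/p}\,\|\q-\q_S\|_p,\qquad s:=\epsilon N^{1-1/p}.
\]
The alternative is
\[
H_1:\ \q\in A_K:=\{\q:\ d_p(\q,S)\ge s\ \text{ for every }\q_S\in\Ucal_K\}.
\]
The factor $|S|^{1-1/p}$ puts supports of different sizes on a common scale, on which $s$ is the relative size of the departure. If $p=1$ or $K=0$, then $A_K$ is simply the set of distributions at $\ell_p$ distance at least $\epsilon$ from the null. The minimax risk over randomized tests $\psi$ is
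\[
R_K^*:=\inf_\psi\Big(\sup_{\q\in\Ucal_K}\Pr\nolimits_\q[\psi=1]+\sup_{\q\in A_K}\Pr\nolimits_\q[\psi=0]\Big).
\]
We write $R^*:=R_N^*$ for the case of a completely unknown support.

\section{Main results}

Throughout, $n\to\infty$, the parameters $N,K,\epsilon$ depend on $n$, and $N\to\infty$. Set
\[
\lambda_n:=\frac nN,\qquad u_n:=\frac{ns^2}{\sqrt{2N}}=\frac{\epsilon^2nN^{3/2-2/p}}{\sqrt2}.
\]

For a known support, the $\ell_1$ rate is due to Paninski \cite{paninski}, and sharp constants in the error exponent are due to Gupta and Price \cite{gp}. Kipnis \cite{kipnisA} obtained the limiting risk $2\Phi(-u^*/2)$ under Poisson sampling when $u_n\to u^*$ and $N=o(n^2)$. In \cite{kipnisB} he carried it over to $R_0^*$ by conditioning on the total count. The case $K=N$, $p=1$ is the generalized uniformity testing problem of Batu and Canonne \cite{bc}. Diakonikolas, Kane and Stewart \cite{dks} showed that its sample complexity has order $N^{2/3}\epsilon^{-4/3}+N^{1/2}\epsilon^{-2}$, using three different procedures according to the size of $\epsilon$. To our knowledge, the limiting risk has not been determined for an unknown or partly known support.

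The conditioning in \cite{kipnisB} costs nothing because, for $X\sim\Pois(\lambda)$, the optimal weight $(X-\lambda)^2-X$ is uncorrelated with $X$. To eliminate an unknown support size, one would also condition on the number of distinct observations $D:=\#\{i:O_i>0\}$. The weight \emph{is} correlated with $\one\{X>0\}$. Write $P_j(\lambda):=\Pr[X\ge j]$. The fraction of its variance left after regression on $X$ and $\one\{X>0\}$ is
\begin{equation}\label{eq:kappa}
\kappa(\lambda):=\frac{P_3(\lambda)}{P_2(\lambda)}=\frac{r(\lambda)}{1+r(\lambda)},\qquad
r(\lambda):=\sum_{j\ge1}c_j(\lambda),\qquad c_j(\lambda):=\frac{2\lambda^j}{(j+2)!}.
\end{equation}
The function $\kappa$ increases from $0$ to $1$, and $\kappa(\lambda)\sim\lambda/3$ as $\lambda\to0$. For $p<2$ this fraction is the exact price. Define
\begin{equation}\label{eq:stat}
\hat\lambda:=\frac1n\sum_iO_i(O_i-1),\qquad
\hat\gamma:=\frac{\hat\lambda D/n-P_1(\hat\lambda)}{P_3(\hat\lambda)},
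\end{equation}
with $\hat\gamma:=0$ if $\hat\lambda=0$. These statistics do not involve $N$, $\epsilon$ or $p$.

\begin{thm}\label{thm:main}
Let $1\le p<2$ and $N=o(n^{3/2})$. If $v_n:=u_n\sqrt{\kappa(\lambda_n)}\to v^*\in(0,\infty)$, then
\[
R^*\longrightarrow2\Phi(-v^*/2).
\]
The limit is attained by the test that rejects when $\hat\gamma>s^2/2$.
\end{thm}

No upper bound on $n/N$ is needed. Given $v_n\to v^*$, the condition $N=o(n^{3/2})$ is equivalent to $s\to0$. We do not treat fixed $s$.

\begin{cor}\label{cor:sample}
Let $p=1$, $N\to\infty$ and $\epsilon\to0$. Fix $\delta\in(0,1)$ and put $v=2\Phi^{-1}(1-\delta/2)$. The least $n$ with $R^*\le\delta$ is $(1+o(1))N\lambda$, where $\lambda^2\kappa(\lambda)=2v^2/(N\epsilon^4)$. In particular, it is asymptotic to
\[
(6v^2)^{1/3}N^{2/3}\epsilon^{-4/3}\quad\text{if }N\epsilon^4\to\infty,
\qquad\qquad
v\sqrt{2N}\,\epsilon^{-2}\quad\text{if }N\epsilon^4\to0.
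\]
\end{cor}

The next result shows how accurately the number of categories must be known. In its regime, $Ns^2\asymp\sqrt N$.

\begin{thm}\label{thm:K}
Let $1\le p<2$, $\lambda_n\to\lambda^*\in(0,\infty)$, $u_n\to u^*\in(0,\infty)$ and $K/(Ns^2)\to k\in[0,\infty]$. Put $\theta=\min\{k,1-\kappa(\lambda^*)\}$. Then
\[
R_K^*\longrightarrow2\Phi\Big(-\frac{u^*}2\sqrt{(1-\theta)^2+r(\lambda^*)\theta^2}\Big).
\]
\end{thm}

Thus the constant of \cite{kipnisB} survives if and only if $K=o(\sqrt N)$. Once $k\ge1-\kappa(\lambda^*)$, the limit is already that of Theorem~\ref{thm:main}.

With a known support, the limit is the same function of $u^*$ for all $p\in[1,2]$. With an unknown support it is not. Define, with $0^0=1$,
\begin{equation}\label{eq:kappa2}
\kappa_2(\lambda):=\min_{0\le a\le1,\ z\ge-1/2,\ \theta\in\mathbb R}\ \sum_{j\ge0}c_j(\lambda)\,b_j^2,
\qquad b_j:=a\big(-\tfrac12\big)^j+(1-a)z^j-\theta(-1)^j.
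\end{equation}

\begin{thm}\label{thm:two}
We have $0<\kappa_2(\lambda)<\kappa(\lambda)$ for every $\lambda>0$. For $p=2$ the following hold.
\begin{enumerate}
\item[(i)] If $\lambda_n\to\lambda^*\in(0,\infty)$ and $u_n\to u^*\in(0,\infty)$, then $R^*\to2\Phi\big(-u^*\sqrt{\kappa_2(\lambda^*)}/2\big)$.
\item[(ii)] If $\lambda_n\to0$, $N=o(n^{3/2})$ and $v_n\to v^*\in(0,\infty)$, then $R^*\to2\Phi(-v^*/4)$.
\end{enumerate}
\end{thm}

For example, $\kappa(1)=0.303\ldots$, whereas taking $a=1$ gives $\kappa_2(1)<0.104$. The least favorable alternatives for $p=2$ give a small fraction of the categories half the typical probability. Such categories are equally far from being present and from being absent.

The analysis of $\hat\gamma$ rests on a limit theorem that holds for arbitrary $\q$, including vectors with very large or very small entries. Associate with $\q$ the quantities
\begin{gather*}
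M:=\|\q\|_2^{-2},\qquad y_i:=Mq_i,\qquad G:=\frac1M\sum_i\min(y_i,1)(y_i-1)^2,\\
\lambda:=\frac nM,\qquad \sigma:=\frac{\sqrt{2M}}n,\qquad \omega:=\frac{\sigma}{\sqrt{\kappa(\lambda)}},\qquad \xi:=\frac{\hat\lambda}\lambda-1.
\end{gather*}
Here $M\le N$ is the effective number of categories, and $G=0$ exactly when $\q$ is flat.

\begin{thm}\label{thm:CLT}
Let $\q=\q_n$ be any sequence of probability vectors with $M=o(n^{3/2})$.
\begin{enumerate}
\item[(i)] We have $\hat\gamma\ge\frac34G-O_P(\omega)$. If $\q$ is flat, then $\hat\gamma=O_P(\omega)$.
\item[(ii)] Let $M\to\infty$. If $\q$ is flat, then $\hat\gamma/\omega\Rightarrow\Ncal(0,1)$. If $\liminf G/\omega\ge v$, then $\limsup\Pr[\hat\gamma\le x\omega]\le\Phi(x-v)$ for every real $x$.
\item[(iii)] Let $\lambda\to\lambda^*\in(0,\infty)$ and $G=O(\omega)$. There are numbers $\gamma\ge G$, equal to zero when $\q$ is flat, such that
\[
(\xi,\ \hat\gamma-\gamma)/\sigma\Rightarrow\big(\zeta_1,\ \zeta_1+\zeta_2/\sqrt{r(\lambda^*)}\big),
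\]
where $\zeta_1,\zeta_2$ are independent standard normal variables.
\end{enumerate}
\end{thm}

Several ingredients have earlier sources. The statistic $\hat\gamma$ measures the dispersion of the zero-truncated counts, and tests of this kind go back at least to Rao and Chakravarti \cite{rc}. Our priors for $p<2$ refine those of \cite{dks}, which match second moments exactly. The optimal pair matches them only in part. Yi and You \cite{yy} project out the same direction $\one\{X=0\}$ to obtain the cost of an unknown support in estimating the missing mass, and they use the same device of random absent categories. Reducing a sharp testing problem to an extremal problem for a prior follows Ingster and Suslina \cite{is}.

\section{Preliminaries}

This section collects the tools for Section~\ref{sec:proofs}. Lemmas not proved here are proved in Section~\ref{sec:tech}. To bound a supremum over $\q$, we consider an arbitrary sequence $\q_n$. We pass to subsequences freely, so that any ratio of interest converges in $[0,\infty]$. The symbol $P_j$ without an argument means $P_j(\lambda)$.

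\subsection{Collisions and the distance to flat vectors}

Let $y_{\max}:=\max_iy_i$ and $V:=M^{-1}\sum_iy_i(y_i-1)^2=M^2(\|\q\|_3^3-\|\q\|_2^4)$. Since $\sum y_i=\sum y_i^2=M$,
\begin{equation}\label{eq:basic}
1\le y_{\max}\le\min\{\sqrt M,\,1+\sqrt{MG}\},\qquad G\le2,\qquad G\le V\le y_{\max}G.
\end{equation}
We have $\E\xi=-1/n$, and the variance formula for a $U$-statistic of order two gives $\Var\,\xi\le2M/n^2+4V/n$. Hence
\begin{equation}\label{eq:xi}
\E\xi^2\le\frac{3M}{n^2}+\frac{4V}n,\qquad\text{so}\qquad \xi^2=O_P(\sigma^2+\sigma G).
\end{equation}
Also $\omega^2\asymp M/n^2+M^2/n^3$. Thus $\sigma\le\omega\to0$ and $\xi=o_P(1)$ when $M=o(n^{3/2})$.

Put $\rho(y):=\min(y,|y-1|)$ and $\Gamma:=M^{-1}\sum_i\rho(y_i)^2$. A termwise comparison gives $\Gamma\le2G$.

\begin{lem}\label{lem:geom}
Suppose $G\to0$, and let $S=\{i:y_i>1/2\}$. Then $|S|=M(1+O(G))$, and
\[
d_2(\q,S)\le(1+o(1))\sqrt\Gamma+O(G),\qquad d_p(\q,S)\le(1+o(1))\sqrt G\quad(1\le p<2).
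\]
\end{lem}

\begin{proof}
We have $\sum_{i\notin S}y_i\le4MG$ and $\sum_{i\in S}(y_i-1)^2\le2MG$. The identity
\[
|S|-M=\sum_{i\in S}(y_i-1)^2-\sum_{i\notin S}(2y_i-y_i^2)
\]
gives the first claim. The triangle inequality then yields
\[
d_p(\q,S)\le(1+O(G))\Big(\frac1M\sum_i\rho(y_i)^p\Big)^{1/p}+O(G),
\]
which settles $p=2$. Let $p<2$ and fix $\eta\in(0,1/2)$. Indices with $y_i\le1-\eta$ contribute at most $G/\eta^2=o(G^{p/2})$ to the normalized sum. By H\"older's inequality, the others contribute at most $(|S|/M)^{1-p/2}(G/(1-\eta))^{p/2}$. Let $\eta\to0$.
\end{proof}

\subsection{Poisson counts and conditioning}

Let $X\sim\Pois(x)$. If $w,\tilde w$ grow at most polynomially and have mean functions $h(x)=\E w(X)$ and $\tilde h(x)=\E\tilde w(X)$, then Parseval's identity for the Charlier polynomials reads
\begin{equation}\label{eq:charlier}
\Cov(w(X),\tilde w(X))=\sum_{k\ge1}\frac{x^k}{k!}\,h^{(k)}(x)\,\tilde h^{(k)}(x).
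\end{equation}
In particular, $\Cov(w(X),X)=xh'(x)$.

The conditional central limit theorem of \cite{kipnisB} concerns identically distributed counts with bounded rates. We need a version for unequal and unbounded rates. It is of the type proved by Morris \cite{morris}, and we include a short proof by the method he uses.

\begin{lem}\label{lem:cond}
Suppose $\max_iq_i\to0$, and let $X_i\sim\Pois(nq_i)$ be independent. Let $F_i$ be functions, depending on $n$, with $\E F_i(X_i)=0$. Put $\tau_n^2=\sum_i\E F_i(X_i)^2$.
\begin{enumerate}
\item[(a)] We have $\E\big(\sum_iF_i(O_i)\big)^2=O(\tau_n^2)$.
\item[(b)] Suppose $\tau_n\to\tau<\infty$, $\sum_i\Cov(F_i(X_i),X_i)=o(\sqrt n)$, and $\sum_i\E[F_i(X_i)^2;|F_i(X_i)|>\eta]\to0$ for every $\eta>0$. Then $\sum_iF_i(O_i)\Rightarrow\Ncal(0,\tau^2)$.
\end{enumerate}
\end{lem}

\subsection{Linearization of the statistic}

Let $f(x):=P_1(x)/x=\int_0^1e^{-tx}\,dt$. Then $f'(x)=-P_2(x)/x^2$, and $f''(x)=2P_3(x)/x^3$ is positive and decreasing. Define
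\begin{equation}\label{eq:T}
w(m):=\one\{m>0\}-\frac{P_1+P_2}\lambda\,m+\frac{P_2}{\lambda^2}\,m(m-1),\qquad
T:=\sum_iw(O_i)=D-MP_1+MP_2\,\xi.
\end{equation}
The mean function of $w$ is
\begin{equation}\label{eq:h}
h(x)=1-e^{-x}-\frac{P_1+P_2}\lambda\,x+\frac{P_2}{\lambda^2}\,x^2
=x\big[f(x)-f(\lambda)-f'(\lambda)(x-\lambda)\big].
\end{equation}
Thus $h(0)=h(\lambda)=h'(\lambda)=0$ and $h''(x)=2P_3/\lambda^2+e^{-\lambda}-e^{-x}$.

\begin{lem}\label{lem:lin}
For all $y\ge0$, we have $h(\lambda y)\ge P_3\min(y,1)(y-1)^2$. If $M=o(n^{3/2})$, then
\begin{equation}\label{eq:lin}
\hat\gamma=(1+o_P(1))\frac T{MP_3}+O_P(\sigma^2+\sigma G).
\end{equation}
\end{lem}

\begin{proof}
For $y\le1$, apply Taylor's formula to the bracket in \eqref{eq:h} and use that $f''$ decreases. For $y\ge1$, apply it to $h$ and use that $h''$ increases. For \eqref{eq:lin}, write
\[
\hat\gamma=\frac{\hat\lambda}{nP_3(\hat\lambda)}\big(D-nf(\hat\lambda)\big),\qquad
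D-nf(\hat\lambda)=T-\frac n2f''(\lambda')\lambda^2\xi^2,
\]
with $\lambda'$ between $\lambda$ and $\hat\lambda$. Since $P_3(x)$ increases and $P_3(x)/x^3$ decreases, both $P_3(\hat\lambda)$ and $P_3(\lambda')$ equal $(1+o_P(1))P_3$. Now use \eqref{eq:xi}.
\end{proof}

For fixed $n$, the scale $\omega$ increases with $M$. Let $\omega_N$ be its value at $M=N$, so that $v_n=s^2/\omega_N$. Theorem~\ref{thm:CLT} has the following consequence.

\begin{lem}\label{lem:test}
Let $N=o(n^{3/2})$ and $t_n/\omega_N\to v\in(0,\infty)$. The test $\one\{\hat\gamma>t_n/2\}$ rejects with probability at most $\Phi(-v/2)+o(1)$ along any flat sequence. It accepts with probability at most $\Phi(-v/2)+o(1)$ along any sequence with $G\ge(1-o(1))t_n$.
\end{lem}

\begin{proof}
Let $\omega/\omega_N\to c\in[0,1]$. If $c=0$, both probabilities vanish by Theorem~\ref{thm:CLT}(i). If $c>0$, then $M\to\infty$ because $\omega/\omega_N\le\sqrt{M/N}$. Part (ii) then bounds both probabilities by $\Phi(-v/(2c))+o(1)$.
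\end{proof}

\subsection{Least favorable prior candidates}

Let $Z_1$ be a centered random variable with values in a fixed compact subset of $[-1/2,\infty)$. For $t\ge0$, let $Z_0$ equal $t$ with probability $1/(1+t)$ and $-1$ otherwise. Both laws may depend on $n$. For $j=0,1$, let $\pi_j$ be the law of $\mathbf Y/\|\mathbf Y\|_1$, where $Y_1,\ldots,Y_N$ are independent copies of $1+Z_j$; use $\q_{[N]}$ if $\mathbf Y=0$. The prior $\pi_0$ is supported on flat vectors.

\begin{lem}\label{lem:lower}
Suppose $s\to0$, $t+\E Z_1^2=O(s^2)$, $\pi_0(\Ucal_K)\to1$ and $\pi_1(A_K)\to1$. Then $\liminf R_K^*\ge2\Phi(-v/2)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\lambda_n=O(1)$, $Ns^4\lambda_n^3=O(1)$, and
\begin{equation}\label{eq:energy}
\frac{n^2}{2N}\sum_{j\ge0}c_j(\lambda_n)\big(\E Z_1^{j+2}-(-1)^jt\big)^2\longrightarrow v^2.
\end{equation}
\item[(b)] $\lambda_n\to\infty$, $t=0$, $Z_1=\pm s'$ with equal probabilities, and $ns'^2/\sqrt{2N}\to v$.
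\end{enumerate}
\end{lem}

For $p=2$, the extremal problem \eqref{eq:kappa2} supplies both the prior and the test.

\begin{lem}\label{lem:extremal}
Fix $\lambda>0$. The minimum in \eqref{eq:kappa2} is attained. Every minimizer $(a,z_0,\theta)$ has $0<a<1$, $z_0>0$ and $\theta>0$, and we have $0<\kappa_2(\lambda)<\kappa(\lambda)$. For every $\eta>0$ there are $\eta'>0$ and a polynomial $H(y)=\sum_{j\ge0}\alpha_j(y-1)^{j+2}$ such that
\begin{equation}\label{eq:H}
H(0)=0,\qquad H(y)\ge\rho(y)^2+\eta'y(y-1)^2\quad(y\ge0),\qquad
\sum_j\frac{\alpha_j^2}{c_j(\lambda)}\le\frac{1+\eta}{\kappa_2(\lambda)}.
\end{equation}
\end{lem}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sample}}

\begin{proof}
\emph{Upper bound.} We have $s^2=v_n\omega_N\to0$. By Lemma~\ref{lem:geom}, every sequence in $A_N$ has $G\ge(1-o(1))s^2$. Apply Lemma~\ref{lem:test} with $t_n=s^2$.

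\emph{Lower bound.} Fix $\eta>0$, put $s'=(1+\eta)s$, and let $Z_1=\pm s'$ with equal probabilities. We first check that $\pi_1(A_N)\to1$. If $d_p(\q,S)<s$, then H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_{i\in S}\Big|q_i-\frac1{|S|}\Big|<s,\qquad\text{and hence}\qquad \frac{|S|}N\ge1-s-\|\q-\q_{[N]}\|_1.
\end{equation}
Under $\pi_1$, the last expression is $1-o_P(1)$. Any such $S$ therefore contains at least $(1-o_P(1))N/2$ disjoint pairs of categories with opposite signs, uniformly in $S$. Each pair contributes at least $2s'/\|\mathbf Y\|_1$ to the sum in \eqref{eq:holder}. That sum is then at least $(1-o_P(1))s'$, so with probability tending to one no such $S$ exists.

Suppose $\lambda_n$ is bounded. Then $u_n^2r(\lambda_n)$ and $Ns^4\lambda_n^3=2u_n^2\lambda_n$ are $O(v_n^2)$. For $t=\theta s'^2$ with $\theta\in[0,1]$, the left side of \eqref{eq:energy} equals
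\begin{equation}\label{eq:theta}
(1+\eta)^4u_n^2\big[(1-\theta)^2+r(\lambda_n)\theta^2\big]+o(1).
\end{equation}
At $\theta=1-\kappa(\lambda_n)$ the bracket equals $\kappa(\lambda_n)$. Lemma~\ref{lem:lower}(a) gives $\liminf R^*\ge2\Phi(-(1+\eta)^2v^*/2)$. If $\lambda_n\to\infty$, then $u_n\to v^*$, and part (b) gives the same bound. Let $\eta\to0$.

For the corollary, $\kappa(\lambda)\le\lambda/3$ gives $N\lambda^3\ge6v^2/\epsilon^4\to\infty$. The theorem therefore applies along subsequences to $n=\lfloor(1\pm\eta)N\lambda\rfloor$. The limit points of $v_n$ lie in $(0,\infty)$, strictly above $v$ for the plus sign and strictly below $v$ for the minus sign. Since $R^*$ is nonincreasing in $n$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:K}}

\begin{proof}
Write $r=r(\lambda^*)$ and $E=(1-\theta)^2+r\theta^2$.

\emph{Lower bound.} Keep the preceding $Z_1$, and take $t=\theta s'^2/(1+\eta)^3$. Under $\pi_0$, the number of zeros among the $Y_i$ is binomial with mean at most $\theta Ns^2/(1+\eta)$. Since $\theta\le k$ and $Ns^2\to\infty$, we get $\pi_0(\Ucal_K)\to1$. Also $A_N\subseteq A_K$. Apply Lemma~\ref{lem:lower}(a), using \eqref{eq:theta} with $\theta/(1+\eta)^3$ in place of $\theta$, and let $\eta\to0$.

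\emph{Upper bound.} Define
\[
\chi:=\frac NM-1,\qquad \hat\chi:=\frac{N\hat\lambda}n-1=\chi+(1+\chi)\xi,\qquad
\beta_1:=1-\theta(1+r),\qquad \beta_2:=\theta r.
\]
Both $\beta_1$ and $\beta_2$ are nonnegative. We reject if either
\begin{equation}\label{eq:Ktest}
(N-K)\hat\lambda/n>1+s^{1+p/2}\qquad\text{or}\qquad \beta_1\hat\chi+\beta_2\hat\gamma>(\beta_1\theta+E/2)s^2.
\end{equation}
Note that $s^2\ll s^{1+p/2}\ll s^p$. Under the null, $M\ge N-K$ and $\xi=O_P(s^2)$, so the first event has vanishing probability.

Consider an alternative with $G\le(1-\eta)s^2$ for a fixed $\eta>0$. The set $S$ of Lemma~\ref{lem:geom} eventually satisfies $d_p(\q,S)\le(1-\eta/3)s$, so $|S|<N-K$. Choose $S'\supset S$ with $|S'|=N-K=(1+\tau)|S|$. If $\tau\le1$, then
\[
s\le d_p(\q,S')\le(1+\tau)\,d_p(\q,S)+(2\tau)^{1/p}.
\]
In all cases, therefore, $\tau\ge cs^p$ for some $c>0$. Since $|S|=M(1+O(s^2))$ and $\xi=O_P(s^2)$, the first event in \eqref{eq:Ktest} has probability tending to one. It remains to analyze the second event under nulls and under alternatives with $G\ge(1-o(1))s^2$.

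If $\beta_1=0$, this event is $\hat\gamma>s^2/2$, and Lemma~\ref{lem:test} applies. Let $\beta_1>0$, so that $\theta=k$. Under the null, $\chi\le(\theta+o(1))s^2$. Under the alternative,
\[
\chi=d_2(\q,[N])^2\ge d_p(\q,[N])^2\ge s^2,\qquad G\le\frac1M\sum_{i=1}^N(y_i-1)^2=\chi.
\]
If $\chi/s^2\to\infty$, then \eqref{eq:xi} and $G\le\min(\chi,2)$ give $\hat\chi=(1+o_P(1))\chi$. As $\hat\gamma\ge-O_P(s^2)$, the test rejects with probability tending to one.

In the remaining cases, $M\sim N$ and $G=O(s^2)$. By Theorem~\ref{thm:CLT}(iii), $\beta_1\hat\chi+\beta_2\hat\gamma$ is asymptotically normal with center $\beta_1\chi+\beta_2\gamma$ and variance
\[
\sigma^2\big[(\beta_1+\beta_2)^2+\beta_2^2/r\big]=\sigma^2E.
\]
Up to $o(s^2)$, the center is at most $\beta_1\theta s^2$ under the null, and at least $(\beta_1+\beta_2)s^2=(\beta_1\theta+E)s^2$ under the alternative. Since $s^2/\sigma\to u^*$, each error is at most $\Phi(-u^*\sqrt E/2)+o(1)$.
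\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
The inequalities for $\kappa_2$ are part of Lemma~\ref{lem:extremal}.

\emph{Lower bounds.} In case (i), let $(a,z_0,\theta)$ be a minimizer at $\lambda^*$. In case (ii), take $a=z_0=\theta=1$. Put $s'=(1+\eta)s$. Let $Z_1$ equal $-1/2$ with probability $4as'^2$ and $z_0$ with probability $(1-a)s'^2/z_0^2$. Otherwise let it equal the constant, of size $O(s^2)$, that makes $\E Z_1=0$. Take $t=\theta\,\E Z_1^2$.

By \eqref{eq:holder}, a set with $d_2(\q,S)<s$ must have $|S|=(1-o_P(1))N$. For such sets, a category with $Y_i=1/2$ contributes at least $(1/4-o_P(1))/N$ to $d_2(\q,S)^2$, whether or not it lies in $S$. A category with $Y_i=1+z_0$ contributes at least $(z_0^2-o_P(1))/N$. Since $Ns^2\to\infty$, these contributions add up to $(1-o_P(1))s'^2$. Hence $\pi_1(A_N)\to1$.

Uniformly in $j$, we have $\E Z_1^{j+2}-(-1)^jt=s'^2b_j+O(s^4)$. In case (i), the left side of \eqref{eq:energy} thus tends to $(1+\eta)^4u^{*2}\kappa_2(\lambda^*)$. In case (ii), the term $j=0$ vanishes exactly and $b_1=1/2$, so the left side is asymptotic to $(1+\eta)^4u_n^2\lambda_n/12\to(1+\eta)^4v^{*2}/4$. Apply Lemma~\ref{lem:lower}(a) and let $\eta\to0$.

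\emph{Upper bound in (ii).} Lemma~\ref{lem:geom} and $\Gamma\le2G$ give $G\ge(1-o(1))s^2/2$ on $A_N$. Apply Lemma~\ref{lem:test} with $t_n=s^2/2$.

\emph{Upper bound in (i): the test.} Here $s^4\asymp1/n$. Fix $\eta>0$, take $H$ from Lemma~\ref{lem:extremal} at $\lambda^*$, and let $d$ be its degree. Compute the collision estimator $\hat\lambda_1$ of \eqref{eq:stat} from $n_1=\lfloor n^{4/5}\rfloor$ of the observations, and put $\hat M=n_1/\hat\lambda_1$. By \eqref{eq:basic} and \eqref{eq:xi}, after conditioning on these observations and discarding an event of vanishing probability, we may treat $\hat M$ as deterministic, with
\begin{equation}\label{eq:pilot}
\hat M/M\to1,\qquad (\hat M/M-1)^2=o(s^2+V).
\end{equation}
Next take a Poisson number of further observations, with mean $n_2=n-2n_1$. Enough are available with probability tending to one. Their counts are independent variables $X_i\sim\Pois(\mu\hat y_i)$, where $\hat y_i=\hat Mq_i$ and $\mu=n_2/\hat M\ge\lambda^*-o(1)$.

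Obtain $W(m)$ from $H(y)$ by replacing each power $y^k$ with $m(m-1)\cdots(m-k+1)/\mu^k$. Then $\E W(X_i)=H(\hat y_i)$. Define
\[
\hat\Gamma:=\frac1{\hat M}\sum_iW(X_i),\qquad \bar\Gamma:=\E\hat\Gamma=\frac1{\hat M}\sum_iH(\hat y_i),
\]
and reject when $\hat\Gamma>s^2/2$.

\emph{Fluctuations.} By \eqref{eq:charlier}, the $i$th term of $\hat\Gamma$ has variance $Q(\hat y_i)/(n_2\hat M)$, where
\[
Q(y)=\sum_{k=1}^d\frac{y^kH^{(k)}(y)^2}{k!\,\mu^{k-1}}\le C(y+y^{2d-1}).
\]
Fix $\delta\in(0,1/2]$. By \eqref{eq:H}, $H(y)\ge c_\delta(y+y^d)$ when $|y-1|>\delta$. The terms with $|\hat y_i-1|>\delta$ therefore have total variance at most
\[
C_\delta\big(n^{-1}\bar\Gamma+n^{-1/d}\,\bar\Gamma^{2-1/d}\big)=o(\bar\Gamma^2+s^4).
\]
There are at most $\hat M/(1-\delta)$ other terms, and their total variance is at most $(Q(1)+O(\delta))/n_2$. Moreover,
\[
\frac{Q(1)}{n_2}=\frac1{n_2}\sum_j\frac{(j+2)!\,\alpha_j^2}{\mu^{j+1}}\le\frac{1+\eta+o(1)}{u^{*2}\kappa_2(\lambda^*)}\,s^4.
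\]
If $\bar\Gamma/s^2\to\infty$, Chebyshev's inequality shows that the test rejects with probability tending to one. Assume from now on that $\bar\Gamma=O(s^2)$, and let $\delta\to0$ slowly. If $\mu\to\infty$, then $Q(1)\to0$ and $\hat\Gamma-\bar\Gamma=o_P(s^2)$. If $\mu$ is bounded, then $\hat M\asymp n$, and the variables $W(X_i)$ with $|\hat y_i-1|\le\delta$ have bounded fourth moments, so Lyapunov's theorem applies. In both cases, along subsequences,
\begin{equation}\label{eq:Gammahat}
(\hat\Gamma-\bar\Gamma)/s^2\Rightarrow\Ncal(0,\tau^2),\qquad 0\le\tau^2\le\frac{1+\eta}{u^{*2}\kappa_2(\lambda^*)}.
\end{equation}

\emph{Means.} Under the null, $V=0$ and $\bar\Gamma=(M/\hat M)H(\hat M/M)=o(s^2)$ by \eqref{eq:pilot}. Under the alternative,
\[
\bar\Gamma\ge\eta'\sum_iq_i(\hat y_i-1)^2\ge\eta'(\hat M/M)^2V.
\]
So $G\le V=O(s^2)$ and $\hat M/M-1=o(s)$. Lemma~\ref{lem:geom} gives $\sqrt\Gamma\ge(1-o(1))s$. Since $H\ge\rho^2$, $\rho$ is $1$-Lipschitz and $\sum y_i^2=M$,
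\[
\sqrt{\bar\Gamma}\ge(M/\hat M)^{1/2}\big(\sqrt\Gamma-|\hat M/M-1|\big)\ge(1-o(1))s.
\]
By \eqref{eq:Gammahat}, each error is at most $\Phi\big(-\frac12u^*\sqrt{\kappa_2(\lambda^*)/(1+\eta)}\big)+o(1)$. Let $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:CLT}}

\begin{proof}
Put $x_i=nq_i=\lambda y_i$, and let $X_i\sim\Pois(x_i)$ be independent. With $w^*(m)=(m-\lambda)^2-m$, the constraint $\sum O_i=n$ gives
\begin{equation}\label{eq:xisum}
M\lambda^2\xi=\sum_i\big[w^*(O_i)-(x_i-\lambda)^2\big]
=\sum_i\big[(O_i-x_i)^2-O_i\big]+2\sum_i(x_i-\lambda)(O_i-x_i).
\end{equation}
We treat bounded and diverging $\lambda$ separately.

\subsubsection*{Case (I): $\lambda$ is bounded}

Here $M\to\infty$ and $\max q_i\le M^{-1/2}\to0$. By \eqref{eq:charlier}, the variance of $w$ under $\Pois(x)$ is
\[
\nu(x)=xh'(x)^2+\tfrac12x^2h''(x)^2+e^{-x}P_3(x).
\]
In particular, $\nu(\lambda)=2P_2P_3/\lambda^2\asymp\lambda^3$. Define
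\[
\Sigma^2:=M\nu(\lambda)=(MP_3\omega)^2,\qquad J:=\sum_ih(x_i),\qquad \gamma:=\frac J{MP_3}.
\]
Then $\Sigma^2\asymp n^3/M^2\to\infty$. Lemma~\ref{lem:lin} gives $\gamma\ge G$, and $\gamma=0$ for flat $\q$. From $h'(\lambda)=0$ and $|h''(x)|\le C\min(1,x+\lambda)$, we obtain
\begin{equation}\label{eq:nu}
\nu(x)\le Cx(x+\lambda)^2.
\end{equation}

For $\delta\in(0,1/2]$, call $i$ \emph{regular} if $|y_i-1|\le\delta$. There are at most $2M$ regular indices. On the corresponding interval, $h''(x)=h''(\lambda)+O(\delta\lambda)$ and $h''(\lambda)=O(\lambda)$. Regular indices thus satisfy
\begin{equation}\label{eq:regular}
\nu(x_i)=(1+O(\delta))\,\nu(\lambda),\qquad \Cov(w(X_i),X_i)=x_ih'(x_i)=O(\delta\lambda^3).
\end{equation}
For irregular indices, \eqref{eq:nu} gives $\nu(x_i)\le C_\delta\,x_i(x_i-\lambda)^2$. Since $f$ is convex and $f''$ is bounded below on bounded intervals, \eqref{eq:h} gives $h(x)\ge cx\min\{(x-\lambda)^2,|x-\lambda|\}$. Considering $|x_i-\lambda|\le1$ and $|x_i-\lambda|>1$ separately, we find $\nu(x_i)\le C_\delta(h(x_i)+h(x_i)^{3/2})$. As $\Sigma\to\infty$,
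\begin{equation}\label{eq:irregular}
\sum_{i\text{ irregular}}\nu(x_i)\le C_\delta(J+J^{3/2})=o(J^2+\Sigma^2).
\end{equation}
Lemma~\ref{lem:cond}(a) now gives $T=(1+o_P(1))J+O_P(\Sigma)$. By \eqref{eq:lin}, $\hat\gamma=(1+o_P(1))\gamma+O_P(\omega)$. This proves (i), and also (ii) when $\gamma/\omega\to\infty$.

Suppose $\gamma=O(\omega)$, that is, $J=O(\Sigma)$. Then $G\to0$. Since $y\le C_\delta\min(y,1)(y-1)^2$ for $|y-1|>\delta$, the irregular categories have total probability at most $C_\delta G$. Let $\delta\to0$ so slowly that this probability vanishes and the sum in \eqref{eq:irregular} is $o(\Sigma^2)$. There are then $(1+o(1))M$ regular indices. By Lemma~\ref{lem:cond}(a), the irregular ones contribute $o_P(\Sigma)$ to $T-J$.

Apply Lemma~\ref{lem:cond}(b) with $F_i=(w-h(x_i))/\Sigma$ for regular $i$, and $F_i=0$ otherwise. By \eqref{eq:regular}, $\tau_n\to1$, and the covariances sum to $O(\delta M\lambda^3/\Sigma)=O(\delta\lambda\sqrt n)=o(\sqrt n)$. For regular $i$ we have $|w(m)-h(x_i)|\le C(1+m^2)$. Since $\Sigma\to\infty$, the Lindeberg sum is at most
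\[
\frac{CM}{\Sigma^2}\sum_{m>m_n}m^4\frac{(2\lambda)^m}{m!}
\]
for some $m_n\to\infty$. This tends to zero because $\Sigma^2\asymp M\lambda^3$. Hence $(T-J)/\Sigma\Rightarrow\Ncal(0,1)$. By \eqref{eq:lin}, $(\hat\gamma-\gamma)/\omega\Rightarrow\Ncal(0,1)$, which proves (ii).

In the setting of (iii), $\lambda\asymp1$ and $h(\lambda y)\le C\min(y,1)(y-1)^2$, so $\gamma=O(G)=O(\omega)$. The weight $w^*$ has mean function $(x-\lambda)^2$, whose derivative vanishes at $\lambda$. Its variance $4x(x-\lambda)^2+2x^2$ also obeys the bound in \eqref{eq:nu}. The preceding argument therefore applies to every fixed linear combination of $w$ and $w^*$. At $x=\lambda$, formula \eqref{eq:charlier} gives $\Var(w^*)=2\lambda^2$ and $\Cov(w,w^*)=2P_3$. By \eqref{eq:xisum} and the Cram\'er--Wold device, $(\xi,\hat\gamma-\gamma)/\sigma$ is asymptotically centered normal, with variances $1$ and $1/\kappa(\lambda^*)$ and covariance $1$. This is (iii).

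\subsubsection*{Case (II): $\lambda\to\infty$}

Now $P_j\to1$, $\omega\sim\sigma$ and $M\sigma=\sqrt{2M}/\lambda$. The indicators $\one\{O_i>0\}$ are pairwise negatively correlated, and $\Pr[O_i=0]\le e^{-x_i}$.

If $\q$ is flat, then $\Var\,D\le Me^{-\lambda}$ and $0\le\E D-MP_1\le\lambda e^{-\lambda}$. By \eqref{eq:T},
\begin{equation}\label{eq:flatlarge}
T/(MP_3)=(1+o(1))\xi+o_P(\sigma).
\end{equation}

For general $\q$, let $I=\{i:x_i\le\sqrt\lambda\}$ and $\Lambda=\sum_{i\in I}x_i$. Split $D=D_I+D'$ into the contributions of $I$ and its complement. Then
\[
\Var\,D'\le\frac n{\sqrt\lambda}e^{-\sqrt\lambda}=o(M^2\sigma^2).
\]
By \eqref{eq:h}, Lemma~\ref{lem:lin} and $\sum y_i=\sum y_i^2=M$,
\[
\E D'\ge\sum_{i\notin I}(1-e^{-x_i})\ge MP_1+\sum_{i\notin I}h(x_i)-2\sum_{i\in I}y_i\ge MP_1+MP_3G-\frac{3\Lambda}\lambda.
\]
We claim that $D_I\ge3\Lambda/\lambda-O_P(1/\lambda)$. This is immediate if $\Lambda$ is bounded. If $\Lambda\to\infty$ and $\Lambda\le\lambda/3$, it follows from $\Pr[D_I=0]\le e^{-\Lambda}$. If $\Lambda>\lambda/3$, then $\E D_I\ge\Lambda/(2\sqrt\lambda)\to\infty$ and $\Var\,D_I\le\E D_I$. So $D_I\ge\Lambda/(4\sqrt\lambda)\ge3\Lambda/\lambda$ with probability tending to one. Combining these bounds gives
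\begin{equation}\label{eq:generallarge}
T/(MP_3)\ge G+(1+o(1))\xi-o_P(\sigma)-O_P(1/n).
\end{equation}
Since $1/n=\sigma/\sqrt{2M}$, part (i) follows from \eqref{eq:xi}, \eqref{eq:lin}, \eqref{eq:flatlarge} and \eqref{eq:generallarge}.

For (ii), part (i) lets us assume $G=O(\sigma)$. By the same displays, it suffices to prove $\xi/\sigma\Rightarrow\Ncal(0,1)$. Since $M\to\infty$ and $G\to0$, \eqref{eq:basic} gives $y_{\max}=o(\sqrt M)$, and so $\max q_i\to0$. The last sum in \eqref{eq:xisum} contributes to $\xi/\sigma$ a centered variable with variance
\[
2\lambda V\le2\lambda y_{\max}G=O(y_{\max}/\sqrt M)\to0.
\]
The remaining part is $\sum_iF_i(O_i)$, with $F_i(m)=((m-x_i)^2-m)/(\lambda\sqrt{2M})$. Each $F_i(X_i)$ is centered and uncorrelated with $X_i$, and their variances sum to one. Finally,
\[
\sum_i\E F_i(X_i)^4\le\frac C{M^2\lambda^4}\sum_i(x_i+x_i^4)\le\frac C{M\lambda^3}+\frac{Cy_{\max}^2}M\longrightarrow0.
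\]
Lemma~\ref{lem:cond}(b) completes the proof.
\end{proof}

\section{Proof of technical lemmas}\label{sec:tech}

\subsection{Proof of Lemma~\ref{lem:cond}}

\begin{proof}
Let $I$ be a set of categories with total probability $1-\beta$, where $\beta$ is bounded away from zero. Put $\zeta_n=n^{-1/2}\sum_{i\in I}(X_i-nq_i)$. The density of $(O_i)_{i\in I}$ with respect to $(X_i)_{i\in I}$ is
\begin{equation}\label{eq:density}
\frac{\Pr[\Pois(n\beta)=m]}{\Pr[\Pois(n)=n]}\bigg|_{m=n-\sum_{i\in I}X_i}=\beta^{-1/2}e^{-\zeta_n^2/(2\beta)}+o(1).
\end{equation}
The error is uniform, by the local limit theorem for the Poisson distribution. In particular, the density is bounded. Splitting the categories into two sets of probability $1/2+o(1)$ proves (a).

For (b), fix $k\ge2$ and split the categories into $k$ sets of probability $1/k+o(1)$. One of them carries at most $\tau_n^2/k$ of the variance. Let $I$ be its complement. The covariance assumption, together with Cauchy--Schwarz on $I^c$, gives
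\[
\Big|\Cov\Big(\sum_{i\in I}F_i(X_i),\zeta_n\Big)\Big|\le\frac\tau k+o(1).
\]
The fourth moments of the terms of $\zeta_n$ sum to at most $1/n+3\max q_i\to0$. By the Lindeberg--Feller theorem, along a subsequence $(\sum_{i\in I}F_i(X_i),\zeta_n)\Rightarrow(F+c\zeta,\zeta)$. Here $F$ and $\zeta$ are independent centered normal variables, $c=O(1/k)$ and $\Var\,F=\tau^2+O(1/k)$.

Reweighting by the bounded continuous function in \eqref{eq:density} leaves the law of $F$ unchanged, and makes $\zeta$ centered normal with variance at most one. So $\sum_{i\in I}F_i(O_i)$ converges to a centered normal law with variance $\tau^2+O(1/k)$. By (a), the sum over $I^c$ has second moment $O(1/k)$. Let $k\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
In this proof, $\lambda=(1+n^{-1/3})\lambda_n$. Given $\mathbf Y$, draw independent counts from $\Pois(\lambda Y_i)$. Under either prior, their total has mean $n+n^{2/3}$ and variance $O(n)$, so it exceeds $n$ with probability tending to one. On that event, and given $\mathbf Y$, a random subsample of size $n$ has law $\Multi(n,\mathbf Y/\|\mathbf Y\|_1)$. Hence $R_K^*+o(1)$ is at least the smallest sum of errors in testing between the two product Poisson mixtures.

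Let $L_z(m)=e^{-\lambda z}(1+z)^m$. With respect to $\Pois(\lambda)$, one coordinate of mixture $j$ has density $\ell_j=\E L_{Z_j}$. Put $\Delta=\ell_1/\ell_0-1$, and let $\E_0$ denote expectation under the null mixture. It suffices to prove that
\begin{equation}\label{eq:LAN}
N\E_0\Delta^2\to v^2,\qquad N\E_0[\Delta^2;|\Delta|>\eta]\to0\quad\text{for every }\eta>0.
\end{equation}
Indeed, these conditions give $\sum\Delta_i\Rightarrow\Ncal(0,v^2)$, and also $\sum\Delta_i^2\to v^2$ and $\max|\Delta_i|\to0$ in probability. The log-likelihood ratio then converges to $\Ncal(-v^2/2,v^2)$. The smallest sum of errors, $\E_0\min\{1,\prod(1+\Delta_i)\}$, converges to $2\Phi(-v/2)$.

Norms below are taken under $\Pois(\lambda)$. From $\langle L_z,L_{z'}\rangle=e^{\lambda zz'}$,
\begin{equation}\label{eq:norm}
N\|\ell_1-\ell_0\|_2^2=N\sum_{k\ge2}\frac{\lambda^k}{k!}\big(\E Z_1^k-\E Z_0^k\big)^2.
\end{equation}

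(a) We have $\E Z_0^2=t$, and $\E Z_0^k=(-1)^kt+O(t^2)$ uniformly in $k\ge3$. Since $Ns^4\lambda^3=O(1)$, the terms with $k\ge3$ in \eqref{eq:norm} are bounded by $C^k/k!$. Comparison with \eqref{eq:energy} shows that \eqref{eq:norm} tends to $v^2$. Taylor's formula and $\E Z_j=0$ give $|\ell_j(m)-1|\le C^{m+1}s^2$. Also, $\ell_0\ge e^{-\lambda t}/(1+t)\to1$. For $m_0\ge2$, the values $m>m_0$ therefore contribute at most
\[
C'Ns^4\sum_{m>m_0}\frac{(C^2\lambda)^m}{m!}
\]
to each of $N\|\ell_1-\ell_0\|_2^2$ and $N\E_0\Delta^2$. This bound tends to zero as $m_0\to\infty$, uniformly in $n$. On $m\le m_0$, both $\ell_j$ tend uniformly to one. This proves \eqref{eq:LAN}.

(b) Here $\ell_0=1$ and $\lambda s'^2=O(N^{-1/2})$, and \eqref{eq:norm} equals $N(\cosh(\lambda s'^2)-1)\to v^2$. For $|z|\le s'$,
\[
\partial_z^2L_z(m)=\frac{L_z(m)}{(1+z)^2}\big[(m-\lambda-\lambda z)^2-m\big],\qquad
\|L_z\|_8^8=e^{\lambda((1+z)^8-1-8z)}=O(1).
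\]
The bracket has $L_8$ norm $O(\lambda)$, so $\|\partial_z^2L_z\|_4=O(\lambda)$. Taylor's formula gives $\|\Delta\|_4=O(\lambda s'^2)$. Hence $N\E_0\Delta^4\to0$, and \eqref{eq:LAN} follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extremal}}

\begin{proof}
\emph{Existence.} Along a minimizing sequence, each $b_j$ is bounded. Hence so are $\theta=1-b_0$ and each $(1-a)z^j$. If $z\to\infty$, it follows that $(1-a)z^j\to0$ for every $j$, so the limit of $(b_j)$ corresponds to $a=1$. Whether or not $z$ is bounded, Fatou's lemma then gives a minimizer $(a,z_0,\theta)$. Since $b_0+b_1\ge1/2$, we have $\kappa_2>0$.

\emph{First-order conditions.} Let
\[
\phi(x)=\frac{2(e^x-1-x)}{x^2}=2\int_0^1(1-t)e^{tx}\,dt,
\]
and, at a minimizer, put
\[
g(z)=\sum_jc_jb_jz^j=a\,\phi(-\lambda z/2)+(1-a)\,\phi(\lambda z_0z)-\theta\,\phi(-\lambda z).
\]
The derivatives of the objective in $\theta$, $a$ and $z$ are, respectively,
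\[
-2g(-1),\qquad 2\big(g(-\tfrac12)-g(z_0)\big),\qquad 2(1-a)g'(z_0).
\]
Thus $g(-1)=0$, which forces $\theta>0$ and gives $\kappa_2=a\,g(-\frac12)+(1-a)g(z_0)$. If $a=1$ or $z_0=-1/2$, then $(1,z,\theta)$ is a minimizer for every $z\ge-1/2$. The one-sided condition in $a$ then gives $g(z)\ge\kappa_2$, although $g(z)\to0$ as $z\to\infty$. Hence $a<1$, $z_0>-1/2$, and
\[
g(z_0)=\kappa_2\le g(-\tfrac12),\qquad g'(z_0)=0.
\]

\emph{Counting zeros.} We count real zeros with multiplicity. For an affine function $\ell$, put $F(z)=z^2(g(z)-\ell(z))$. Then
\[
\frac{e^{\lambda z}}{2\lambda^2}F^{(4)}(z)=\frac a4e^{\lambda z/2}+(1-a)z_0^2e^{\lambda(1+z_0)z}-\theta
\]
has at most one zero. By Rolle's theorem, $F$ has at most five zeros, so $g-\ell$ has at most three.

First take $\ell\equiv\kappa_2$. The function $g-\kappa_2$ is negative at $-1$, has a zero in $(-1,-\frac12]$, and has a double zero at $z_0$. These are all its zeros, so $g\ge\kappa_2$ on $[-\frac12,\infty)$. This excludes $z_0<0$, for which $g(z)\to0$ as $z\to\infty$. If $z_0=0$ or $a=0$, then $F'''$ is a nontrivial combination of at most two exponentials. In that case $F$ has at most four zeros, whereas we have found five. Thus $z_0>0$ and $a>0$. The point $(0,0,1-\kappa)$ has objective value $\kappa$ and is not a minimizer, so $\kappa_2<\kappa$.

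Next take $\ell(z)=2\kappa_2(1+z)$. The function $g-\ell$ is negative near $-\infty$, zero at $-1$, nonnegative at $-\frac12$, and negative at $z_0$. If it were negative somewhere in $(-1,-\frac12)$, it would have at least four zeros. So $g\ge\ell$ on $[-1,-\frac12]$. Since $2y(1-y)^2\ge y^2$ on $[0,\frac12]$, the two bounds on $g$ give
\begin{equation}\label{eq:dual}
z^2g(z)\ge\kappa_2\,\rho(1+z)^2\qquad(z\ge-1).
\end{equation}

\emph{Polynomial approximation.} Obtain $g_m$ from $g$ by replacing the three copies of $\phi$ with its Taylor polynomials of degrees $2m$, $2m$ and $2m+1$, respectively. By the integral formula for $\phi$, on $(-\infty,0]$ the Taylor polynomials of even degree are nonnegative and those of odd degree are at most one. Therefore
\[
g_m(z)\ge(1-a)\lambda z_0z/3-\theta\qquad(z\ge0,\ m\ge1).
\]
So $g_m\ge\kappa_2+1$ on some interval $[z_1,\infty)$ that does not depend on $m$. On $[-1,z_1]$, the functions $g_m$ and $g_m'$ converge uniformly to $g$ and $g'$. Given $\eta'>0$, for large $m$ we thus have $|g_m(-1)|\le1$ and
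\[
g_m(z)-g_m(-1)\ge g(z)-\eta'\kappa_2(1+z)\qquad(-1\le z\le z_1).
\]
By \eqref{eq:dual}, the polynomial
\[
H(1+z)=z^2\Big(\frac{g_m(z)-g_m(-1)}{\kappa_2}+2\eta'(1+z)\Big)
\]
has the first two properties in \eqref{eq:H}. As $m\to\infty$ and then $\eta'\to0$, the sum $\sum_j\alpha_j^2/c_j$ tends to $\kappa_2^{-2}\sum_jc_jb_j^2=1/\kappa_2$. This gives the third property.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bc} T.~Batu and C.~L. Canonne. Generalized uniformity testing. In \emph{IEEE Symposium on Foundations of Computer Science}, 2017. arXiv:1708.04696.

\bibitem{dks} I.~Diakonikolas, D.~M. Kane and A.~Stewart. Sharp bounds for generalized uniformity testing. In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1709.02087.

\bibitem{gp} S.~Gupta and E.~Price. Sharp constants in uniformity testing via the Huber statistic. In \emph{Conference on Learning Theory}, pages 3113--3192, 2022.

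\bibitem{is} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{kipnisA} A.~Kipnis. The minimax risk in testing uniformity over large alphabets under missing-ball alternatives. \emph{IEEE Transactions on Information Theory}, 72(3):1831--1849, 2026.

\bibitem{kipnisB} A.~Kipnis. Sharp lower bound on the minimax risk for multinomial uniformity testing via a conditional central limit theorem. arXiv:2607.05223, 2026.

\bibitem{morris} C.~Morris. Central limit theorems for multinomial sums. \emph{Annals of Statistics}, 3(1):165--188, 1975.

\bibitem{paninski} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 54(10):4750--4755, 2008.

\bibitem{rc} C.~R. Rao and I.~M. Chakravarti. Some small sample tests of significance for a Poisson distribution. \emph{Biometrics}, 12(3):264--282, 1956.

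\bibitem{yy} J.~Yi and L.~You. Minimax missing-mass estimation beyond uniformity. arXiv:2612.09184, 2026.

\end{thebibliography}

\end{document}
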